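# Error Entropy in Multiclass Problems: Bayes Optimality and the Cycles of Class Overlap

Claude

*Autonomous unpublished manuscript*

**For two uniform classes on the line, error entropy minimization (EEM) is known to give an optimal classifier whatever the priors. In this letter, we ask which families of class distributions share this property. We work with the true distributions, discrete errors, unit-vector targets, and unrestricted classifiers, and we use Rényi's entropy of finite order $\alpha>0$, which is Shannon's for $\alpha=1$. We first prove that the property forces any two class densities to be proportional where both are positive. For such classes, we study the hypergraph that records which sets of classes overlap, and we call it safe if the property holds for every such family with that hypergraph. For $\alpha\ge2$, it is safe exactly when no two of its edges share two classes. For $1\le\alpha<2$, and when no three classes overlap, it is safe exactly when it has no triangle. It is safe at every order exactly when it has no cycle. For Shannon's entropy and at most $r$ classes at each point, girth at least $\max(4,2r-1)$ is sufficient, and this bound is best possible for $r=2,3,4$. The main tool is a hypergraph inequality that extends the entropic form of Mantel's theorem.**

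## 1 Introduction

The EEM principle selects the system whose error $E=T-Y$, the target minus the output, has the least entropy. Silva, Felgueiras, Alexandre, and Marques de Sá (2006) asked whether this also minimizes the probability of misclassification. For threshold rules and two overlapping uniform classes, they proved that it does, for all priors (their theorem 2). For two gaussian classes, they found that the optimal threshold can even be an entropy maximum.

The analysis was later carried to perceptrons (Silva, Marques de Sá, & Alexandre, 2010) and used to design decision trees (Marques de Sá, Sebastião, Gama, & Fontes, 2011). A general account is given by Marques de Sá, Silva, Santos, and Alexandre (2013). Li, Chen, Yoshimura, and Koike (2019) discuss a known failure of EEM, in which all patterns are assigned to a single class.

In regression, the conditional median minimizes the error entropy when the conditional densities are symmetric and unimodal. This was proved by Chen and Geman (2008) for Shannon's entropy and by Chen, Wang, Zheng, and Principe (2014) for Rényi's. These theorems concern continuous targets and do not apply to class labels.

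To our knowledge, two questions raised by the uniform case have not been considered. Is uniformity essential? Does the result survive with more than two classes? We treat both for Rényi's entropies,

$$H_\alpha=\frac{1}{1-\alpha}\log\sum_k p_k^\alpha\quad(0<\alpha<\infty,\ \alpha\ne1),\qquad H_1=-\sum_kp_k\log p_k. \tag{1.1}$$

We show that one feature of uniform classes is indeed essential: the likelihood ratios must be constant on the overlaps. With three or more classes, however, even uniformity is not enough. The obstructions are short cycles of overlapping classes, and the lengths that matter depend on $\alpha$. In particular, a triangle of pairwise overlaps can defeat Shannon's entropy but cannot defeat the quadratic entropy.

Our positive results rest on an inequality for weighted hypergraphs (theorem 2). For graphs and Shannon's entropy, it reduces to the entropic Mantel theorem of Chao and Yu (2024). That theorem states that $H_1(V\mid U)\le H_1(V)-\log2$ whenever $(U,V)$ is an exchangeable pair of adjacent vertices of a triangle-free graph. For bipartite graphs and $\alpha>1$, our inequality reduces to the subadditivity theorem of Daróczy (1970). We prove it for edges of any size, under a girth condition, and for all $\alpha\ge1$. The idea of exploiting girth through the entropy of a nonbacktracking walk is due to Alon, Hoory, and Linial (2002) and Babu and Radhakrishnan (2010). Our walk is also allowed to pause, which lets it handle arbitrary weights with no loss in the constant.

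Section 2 sets up the problem and states the necessary condition. Section 3 gives sufficient conditions. Section 4 constructs uniform classes for which EEM fails and settles the case of intervals with distinct end points. Section 5 discusses the results and what remains open.

## 2 The Multiclass Problem

Consider $K\ge2$ classes with densities $f_1,\dots,f_K$, with respect to a $\sigma$-finite measure on an arbitrary input space, and with positive priors $\pi_1,\dots,\pi_K$. The target of class $i$ is the $i$th unit vector $t_i$ of $\mathbb R^K$.

A *predictor* is a measurable function $g$ of the input $X$ that takes finitely many values in $\mathbb R^K$. Its error is $E=T-g(X)$. A *classifier* is a predictor with values in $\{t_1,\dots,t_K\}$. A *Bayes classifier* is one that attains the minimum probability of error $P^*$.

The error of a classifier equals $0$ for a correct decision and $t_i-t_j$ when class $i$ is taken for class $j$. For $K=2$, its entropy is the one studied by Silva et al. (2006).

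**Definition 1.** *EEM of order $\alpha$ is exact for $f_1,\dots,f_K$ if, for every choice of positive priors, some Bayes classifier minimizes $H_\alpha(E)$ among all classifiers.*

One cannot ask this of every Bayes classifier. Already for two uniform classes, splitting a region of tied posteriors increases the entropy (Silva et al., 2006).

For $x\ge0$ and a vector $u$ with nonnegative entries, put

$$\varphi_\alpha(x)=\frac{x^\alpha-x}{\alpha-1}\quad(\alpha\neq1),\qquad\varphi_1(x)=x\log x,\qquad\Phi_\alpha(u)=\sum_k\varphi_\alpha(u_k). \tag{2.1}$$

Each $\varphi_\alpha$ is continuous, vanishes at $0$, and has a positive second derivative for $x>0$. Minimizing $H_\alpha$ is the same as maximizing the strictly convex function $\Phi_\alpha$ of the error distribution. We drop the subscript when $\alpha$ is fixed.

**Definition 2.** *The classes are flat if, for all $i,j$, the ratio $f_i/f_j$ is almost everywhere constant on $\{f_if_j>0\}$.*

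Classes that are uniform on arbitrary sets, in any dimension, are flat. Distinct gaussian classes are not.

**Theorem 1.** *If EEM of some order $\alpha\in(0,\infty)$ is exact, then the classes are flat.*

**Proof.** See appendix B.

## 3 EEM for Flat Classes

**3.1 The Overlap Pattern.** A *hypergraph* is a finite family of nonempty finite sets, called edges, with repetitions allowed. The elements of the edges are its vertices. A *cycle* of length $\ell\ge2$ consists of distinct vertices $z_1,\dots,z_\ell$ and distinct members $e_1,\dots,e_\ell$ of the family such that $z_k,z_{k+1}\in e_k$, where $z_{\ell+1}=z_1$. Equivalently, it is a cycle of length $2\ell$ in the bipartite incidence graph of vertices and edges. The *girth* $\gamma$ is the least length of a cycle, and $\gamma=\infty$ if there is none. Thus $\gamma\ge3$ means that two edges share at most one vertex.

For a nonempty set $e$ of classes, let $\mathcal X_e$ be the set of inputs $x$ for which $\{i:f_i(x)>0\}=e$. We call $\mathcal X_e$ a *cell* if it has positive measure.

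**Definition 3.** *The overlap pattern is the hypergraph formed by the sets $e$ for which $\mathcal X_e$ is a cell. A pattern is $\alpha$-safe if EEM of order $\alpha$ is exact for all flat classes with that pattern.*

Suppose that a hypergraph carries a weight $w_{e,z}\ge0$ for each edge $e$ and each vertex $z\in e$. Let $m_e=\max_zw_{e,z}$. We define two vectors with the same sum:

- The *load vector* $d(w)$ has one entry $d_z=\sum_{e\ni z}w_{e,z}$ for each vertex.
- The *aligned vector* $b(w)$ has first entry $M=\sum_em_e$. Its other entries are the weights that remain after one largest weight is removed from each edge.

The overlap pattern carries the weights $w_{e,i}=P(X\in\mathcal X_e,\ T=t_i)$. Its load vector is the prior, which is also the error distribution of a constant classifier. Its aligned vector is described by the next lemma.

**Lemma 1.** *Let the classes be flat.*

1. *The error distribution of any predictor $g$ is a finite mixture of error distributions of predictors that are constant on each cell. If $g$ is a Bayes classifier, these can be taken to be Bayes classifiers.*
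2. *If the pattern has girth at least 3, every Bayes classifier that is constant on each cell has error probabilities $b(w)$, and $M=1-P^*$. Every other Bayes classifier has $H_\alpha(E)\ge H_\alpha(b(w))$.*

**Proof.** By flatness, the posterior probabilities are almost everywhere constant on each cell. Hence $T$ and $X$ are independent given the cell. For each cell, independently, draw $y_e$ from the distribution of $g(X)$ given $X\in\mathcal X_e$. The predictor equal to $y_e$ on $\mathcal X_e$ has, on average, the same error distribution as $g$. If $g$ is a Bayes classifier, each $y_e$ is the target of a most probable class in its cell. This proves part 1.

A Bayes classifier that is constant on cells selects a largest weight in each edge, so $P(E=0)=M$. An error $t_i-t_j\ne0$ can occur only in a cell where both $i$ and $j$ are present, and there is at most one such cell. The remaining weights therefore form separate atoms of $E$. The last claim follows from part 1 and the convexity of $\Phi$. $\square$

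**Example.** Take three equally likely classes, uniform on $[0,2]$, $[1,3]$, and $[0,1]\cup[2,3]$. The pattern is a triangle. The Bayes error is $1/2$, and $b(w)=(\frac12,\frac16,\frac16,\frac16)$ has Shannon entropy $\frac12\log12$. A constant classifier has error probability $2/3$, but its Shannon entropy is only $\frac12\log9$. Both distributions have quadratic entropy $\log3$.

**3.2 An Inequality for Weighted Hypergraphs.** We now give conditions under which the aligned vector has no more entropy than the load vector.

**Theorem 2.** *Consider a hypergraph of girth $\gamma$ whose edges have at most $r$ vertices, where $r\ge2$. Suppose that one of the following holds:*

- *(a) $\gamma=\infty$ and $\alpha>0$.*
- *(b) $\gamma\ge3$ and $\alpha\ge2$.*
- *(c) $\gamma\ge\max(4,2r-1)$ and $\alpha\ge1$.*

*Then, for all nonnegative weights,*

$$\Phi_\alpha(d(w))\le\Phi_\alpha(b(w)). \tag{3.1}$$

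**Proof.** By lemma 2 in appendix A, if inequality 3.1 holds for all weights at one order, it holds at every larger order. We may therefore take $\alpha=2$ in case b and $\alpha=1$ in case c.

Let $J(u)=\varphi(\sum_ku_k)-\sum_k\varphi(u_k)$. Subtracting $\sum_{e,z}\varphi(w_{e,z})$ from both sides turns inequality 3.1 into

$$\sum_zJ\big((w_{e,z})_{e\ni z}\big)\le J\big((m_e)_e\big).$$

By convexity, $J$ is nondecreasing in each argument, and hence nonnegative. So it is enough to prove that, for all $m_e\ge0$,

$$\sum_zJ\big((m_e)_{e\ni z}\big)\le J\big((m_e)_e\big). \tag{3.2}$$

*Case a.* We use induction on the number of edges. If the edges are disjoint, the left side is zero. Otherwise, choose a vertex $z$ that lies in at least two edges. Replace the edges through $z$ by their union, with the sum of their weights. This contracts a subtree of the incidence graph, so it creates no cycle.

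The right side of inequality 3.2 decreases by exactly $J((m_e)_{e\ni z})$, and so does the term of $z$ on the left. Every other vertex lies in at most one of the merged edges, so its term does not decrease. The inequality for the new hypergraph thus implies the original one.

*Case b.* For $\alpha=2$, we have $J(u)=2\sum_{k<l}u_ku_l$. Two edges share at most one vertex, so each term on the right occurs at most once on the left.

*Case c.* For $\alpha=1$, the function $J$ is homogeneous of degree one. Delete the edges of weight zero and normalize so that $\sum_em_e=1$. Add new vertices, each to a single edge, until all edges have exactly $r$ vertices. This creates no cycle and changes neither side of inequality 3.2. Writing now $d_z=\sum_{e\ni z}m_e$, we must show that

$$\sum_z\sum_{e\ni z}m_e\log\frac{d_z}{m_e}\le\sum_em_e\log\frac1{m_e}. \tag{3.3}$$

We define a random walk whose states are pairs $(c,\sigma)$. Here $c$ is an edge and $\sigma$ is a *numbering* of $c$, that is, a bijection from $\{1,\dots,r\}$ to $c$. The initial state $(C_1,\sigma_1)$ equals $(c,\sigma)$ with probability $m_c/r!$, and we put $V_1=\sigma_1(1)$. For $k=2,\dots,r$, step $k$ is as follows:

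1. Put $V_k=\sigma_{k-1}(k)$, and choose an edge $C_k\ni V_k$ with probability $m_{C_k}/d_{V_k}$.
2. If $C_k=C_{k-1}$, keep the numbering. Otherwise, choose $\sigma_k$ uniformly among the $(r-1)!$ numberings of $C_k$ with $\sigma_k(k)=V_k$.

Step $k$ can lead from $(c,\sigma)$ to a different state $(c',\sigma')$ only if $c\ne c'$ and $\sigma(k)=\sigma'(k)=z$ for some vertex $z$. Under the initial distribution, the probability flow between these states is

$$\frac{m_c}{r!}\cdot\frac{m_{c'}}{d_z}\cdot\frac1{(r-1)!},$$

which is symmetric in the two states. Every step therefore preserves the initial distribution. Since $V_k=\sigma_k(k)$, it follows that $P(C_k=c,\ V_k=z)=m_c/r$ for all $k$ and all $z\in c$.

Let $W=\prod_{k=1}^rm_{C_k}/d_{V_k}$. The left side of inequality 3.3 is $\mathbb E\log(1/W)$, and the right side is $\mathbb E\log(1/m_{C_r})$. By Jensen's inequality, it suffices to prove that $\mathbb E[m_{C_r}/W]\le1$.

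A trajectory of states that changes edge $j-1$ times has probability $(d_{V_1}/r)\,W\,((r-1)!)^{-j}$. Hence

$$\mathbb E\left[\frac{m_{C_r}}W\right]=\sum_{v,c}\frac{d_v}r\,m_c\,Q(v,c), \tag{3.4}$$

where $Q(v,c)$ is the sum of $((r-1)!)^{-j}$ over all trajectories with $V_1=v$ and $C_r=c$. We have $\sum_vd_v/r=\sum_cm_c=1$, so it remains to show that $Q(v,c)\le1$.

Given such a trajectory, let $k_1=1$, and let $k_2<\dots<k_j$ be the steps at which the edge changes. Put $z_i=V_{k_i}$ and $c_i=C_{k_i}$. Then

$$v=z_1,\ c_1,\ z_2,\ c_2,\ \dots,\ z_j,\ c_j=c \tag{3.5}$$

is a walk of length $2j-1$ in the incidence graph. It is nonbacktracking. Indeed, $c_{i+1}\ne c_i$ by definition, and $z_{i+1}\ne z_i$ because these two vertices have the different numbers $k_{i+1}$ and $k_i$ in the numbering of $c_i$.

Conversely, fix a nonbacktracking walk of the form 3.5 with $j\le r$. There are $\binom{r-1}{j-1}$ choices of $k_2,\dots,k_j$. For each choice, there are $(r-2)!$ admissible numberings of each of $c_1,\dots,c_{j-1}$, and $(r-1)!$ of $c_j$. The contribution of this walk to $Q(v,c)$ is therefore

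$$\binom{r-1}{j-1}\frac1{(r-1)^{j-1}}\le1. \tag{3.6}$$

If there is at most one such walk from $v$ to $c$, we are done.

Suppose there are several. In a tree, a nonbacktracking walk is determined by its ends. So the union of two distinct nonbacktracking walks with the same ends contains a cycle, whose length is at most the sum of their lengths. Our walks have length at most $2r-1$, and the incidence graph has girth $2\gamma\ge4r-2$. Consequently, all of them have $j=r$, and $\gamma=2r-1$. Since $\gamma\ge4$, this gives $r\ge3$.

No two of these walks have the same vertex $z_r$, because deleting their last steps would produce a cycle of length at most $4r-4$. There are thus at most $r$ of them, and expression 3.6 gives

$$Q(v,c)\le\frac r{(r-1)^{r-1}}\le\frac34.\qquad\square$$

**3.3 Optimality of the Bayes Classifier.** Applied to the pattern itself, theorem 2 compares the Bayes classifier only with the constant ones. To reach all predictors, we observe that a predictor translates the edges of the pattern, and that translations cannot reduce the girth.

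**Theorem 3.** *Let the classes be flat, and suppose that their pattern and the order $\alpha$ satisfy condition a, b, or c of theorem 2. Then, for all positive priors, every Bayes classifier that is constant on each cell minimizes $H_\alpha(E)$ among all predictors. In particular, the pattern is $\alpha$-safe.*

*If, moreover, some cell contains only one class, then every minimizing predictor is almost surely equal to a Bayes classifier plus a constant vector.*

**Proof.** By lemma 1 and convexity, it suffices for the first claim to consider a predictor that takes a single value $y_e$ on each cell. Form the hypergraph $\Gamma$ with one edge $\{t_i-y_e:i\in e\}$ for each cell. In that edge, give the vertex $t_i-y_e$ the weight $w_{e,i}$. The load vector of $\Gamma$ is the error distribution of the predictor. Its aligned vector and its edge sizes are those of the pattern.

We claim that the girth of $\Gamma$ is at least that of the pattern. Take a cycle of $\Gamma$ with vertices $z_1,\dots,z_\ell$, whose edges come from the distinct edges $e_1,\dots,e_\ell$ of the pattern. Then $z_{k+1}-z_k=t_{j_k}-t_{i_k}$ for some distinct $i_k,j_k\in e_k$. Summing over $k$ gives

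$$\sum_{k=1}^\ell(t_{j_k}-t_{i_k})=0. \tag{3.7}$$

The targets are linearly independent. Hence, in the directed multigraph with arcs $i_k\to j_k$, each class has as many incoming as outgoing arcs. This multigraph has no loops, so it contains a directed cycle of length between $2$ and $\ell$. The arcs of that cycle come from distinct edges, so it is a cycle of the pattern. This proves the claim. Theorem 2 now applies to $\Gamma$, and lemma 1 gives the first assertion.

Next, suppose that some cell contains only one class, and let $c>0$ be its probability. Consider a minimizing predictor that is constant on cells. Let $z$ be its error on that cell, and let $w'$ be obtained from $w$ by setting the weight of that cell to zero. In $\Gamma$, we have

$$\begin{aligned}\Phi(d(w))&=\Phi(d(w'))+\varphi(d_z)-\varphi(d_z-c),\\ \Phi(b(w))&=\Phi(b(w'))+\varphi(M)-\varphi(M-c).\end{aligned} \tag{3.8}$$

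The left sides are equal, $\Phi(d(w'))\le\Phi(b(w'))$, and $d_z\le M$. Since $\varphi(x)-\varphi(x-c)$ is strictly increasing, $d_z=M$.

Now let $g$ be any minimizing predictor. By strict convexity, all components of its mixture in lemma 1 have the same error distribution as $g$. Hence there is a vector $z$ such that $P(T=g(X)+z)=M=1-P^*$. The conditional probability of this event given $X$ never exceeds the largest posterior, whose mean is $1-P^*$. The two are therefore equal almost surely, so $g+z$ is almost surely a Bayes classifier. $\square$

With two classes, the pattern has no cycle. Theorems 1 and 3 then give a complete answer: at any order $\alpha\in(0,\infty)$, EEM is exact if and only if the likelihood ratio is constant on the overlap.

## 4 Uniform Classes for Which EEM Fails

Every pattern can be realized by uniform classes on the line. Choose disjoint intervals $I_e$ of lengths $v_e>0$, one for each edge, and choose heights $h_i>0$. Let class $i$ be uniform on $\bigcup_{e\ni i}I_e$, with prior proportional to $h_i\sum_{e\ni i}v_e$. Then

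$$w_{e,i}\propto v_eh_i. \tag{4.1}$$

The errors of all classifiers lie in one finite set. Thus $H_\alpha$ is continuous in their distributions, and we may pass to limits in the $v_e$ and $h_i$.

**4.1 Patterns with a Short Cycle.** We concentrate almost all the probability on a shortest cycle.

**Theorem 4.** *Let a pattern have finite girth $\gamma$. There are uniform classes with this pattern, and positive priors, for which a constant classifier has strictly smaller $H_\alpha(E)$ than every Bayes classifier, in each of the following cases:*

1. *$\gamma=2$ and $\alpha$ is arbitrary.*
2. *$\gamma=3$ and $\alpha<2$.*
3. *$\gamma=4$ and $\alpha<1$.*
4. *$\gamma\ge5$ and $\alpha$ is below a positive bound that depends only on $\gamma$.*

**Proof.** Let $\gamma=2$. Two different edges $e,e'$ share two classes $i,j$, and we may assume that there is a class $k\in e'\setminus e$. Put

$$v_e=v_{e'}=1,\qquad h_i=1,\qquad h_j=\tfrac12,\qquad h_k=1+\eta,$$

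with $\eta>0$. Set all other lengths and heights equal to $\varepsilon<1/2$. Every Bayes classifier outputs $t_i$ almost everywhere on $I_e$ and $t_k$ almost everywhere on $I_{e'}$.

As $\varepsilon\to0$ and $\eta\to0$, the error probabilities of the Bayes classifiers converge uniformly to $(\frac12,\frac14,\frac18,\frac18)$. Those of a constant classifier converge to $(\frac12,\frac14,\frac14)$. Merging two atoms strictly decreases $H_\alpha$, which proves case 1.

Let $\gamma\ge3$, and take a shortest cycle. Each of its edges contains exactly two of its classes, since a third would give a shorter cycle. Put $v_e=h_i=1$ for the edges and classes of the cycle, and set all others equal to $\varepsilon$.

As $\varepsilon\to0$, the entropy of a constant classifier tends to $\log\gamma$. By lemma 1, the least entropy of a Bayes classifier tends to

$$H_\alpha\Big(\frac12,\underbrace{\frac1{2\gamma},\dots,\frac1{2\gamma}}_{\gamma}\Big). \tag{4.2}$$

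This distribution is not uniform, so expression 4.2 is strictly decreasing in $\alpha$. It equals $\log\gamma$ at $(\gamma,\alpha)=(3,2)$ and at $(\gamma,\alpha)=(4,1)$, and it tends to $\log(\gamma+1)$ as $\alpha\to0$. Cases 2 to 4 follow. $\square$

**4.2 The Girth Required by Shannon's Entropy.** When more classes meet in a cell, longer cycles become harmful.

**Theorem 5.** *For each of the following pairs $(r,\gamma_0)$, there is a pattern with edges of size $r$ and girth at least $\gamma_0$ that is not 1-safe: $(3,4)$, $(4,6)$, and $(r,r)$ for every $r\ge3$.*

**Proof.** Consider a pattern of girth at least 3 with $K$ classes and $N$ edges, all of size $r$. Take every $v_e$ and $h_i$ equal to 1. By lemma 1, every Bayes classifier has Shannon entropy at least

$$\frac1r\log r+\frac{r-1}r\log(rN)=\log r+\frac{r-1}r\log N.$$

A constant classifier has entropy at most $\log K$. The pattern is therefore not 1-safe if

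$$(K/r)^r<N^{r-1}. \tag{4.3}$$

For $(3,4)$, let the classes be the 15 pairs in a set of six elements, and let the edges be its 15 partitions into pairs. Two disjoint pairs lie in exactly one partition, and three mutually disjoint pairs form a single partition. So there is no cycle of length 2 or 3. Inequality 4.3 reads $125<225$.

For $(4,6)$, we use the existence of a generalized hexagon of order $(3,27)$ (Tits, 1959; Van Maldeghem, 1998). It has $4\cdot6643$ points and $28\cdot6643$ lines, each line has four points, and its incidence graph has girth 12. Take the points as classes and the lines as edges. Inequality 4.3 becomes $6643<28^3$, which is true.

For $(r,r)$, we use the deletion method of Erdős (1959). Fix $\theta$ with $1/(r-1)<\theta<1/(r-2)$. Select each set of $r$ among $n$ vertices independently, with probability $n^{1+\theta-r}$. The expected number of edges is asymptotic to $n^{1+\theta}/r!$. The expected number of cycles of length $\ell$ is at most

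$$n^\ell\big(n^{r-2}\,n^{1+\theta-r}\big)^\ell=n^{\theta\ell},$$

which is $o(n^{1+\theta})$ for $\ell\le r-1$. Delete one edge from each cycle shorter than $r$, and discard the vertices that lie in no edge. For large $n$, some outcome has $K\le n$ and $N\ge n^{1+\theta}/(2\,r!)$. Since $(1+\theta)(r-1)>r$, inequality 4.3 holds for large $n$. $\square$

Theorems 3 to 5 together give the following classification.

**Corollary 1.**

1. *For $\alpha\ge2$, a pattern is $\alpha$-safe if and only if no two of its edges share two classes.*
2. *For $1\le\alpha<2$, a pattern with edges of size at most 2 is $\alpha$-safe if and only if it has no triangle.*
3. *A pattern is $\alpha$-safe for all $\alpha>0$ if and only if it has no cycle.*
4. *Let $\gamma_r$ be the least integer such that every pattern with edges of size at most $r$ and girth at least $\gamma_r$ is 1-safe. Then $\gamma_2=4$, $\gamma_3=5$, $\gamma_4=7$, and $r+1\le\gamma_r\le2r-1$ for all $r\ge3$.*

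**4.3 Uniform Classes on Intervals.** We return to the univariate setting of Silva et al. (2006), now with any number of classes. Here exactness can be decided for each individual configuration with distinct end points.

**Theorem 6.** *Let $K$ classes be uniform on bounded closed intervals whose $2K$ end points are distinct, and let $\alpha\in(0,\infty)$. EEM of order $\alpha$ is exact if and only if no point belongs to three of the intervals.*

**Proof.** Suppose that no point belongs to three intervals. The edges of the pattern have size at most 2, so there is no cycle of length 2. In a longer cycle, consider the interval with the smallest right end point. Both of its neighbors in the cycle would contain that point, which is impossible. The pattern thus has no cycle, and theorem 3 applies.

Conversely, suppose that three intervals share a point. Their common part has positive length, since the end points are distinct. Consider the regions covered by exactly two of these three intervals. There is one on each side of the common part, and there are no others. Thus one or two of the three possible pairs occur in these regions. We can name the classes $i,j,k$ so that the pair $\{i,j\}$ occurs and $\{j,k\}$ does not.

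Choose the priors so that the heights of $\pi_if_i$, $\pi_jf_j$, and $\pi_kf_k$ are proportional to $1$, $\frac12$, and $1+\eta$, with $\eta>0$. Give all other classes the relative height $\varepsilon<1/2$. On the union of the three intervals, the Bayes classifier is then almost everywhere unique. Modify any Bayes classifier by replacing $t_k$ with $t_i$ on the intersection of intervals $i$ and $k$.

Let $\varepsilon,\eta\to0$. In the limit, the modification leaves $P(E=0)$ unchanged, and it replaces the atom $t_i-t_k$ by an atom $t_k-t_i$ of the same mass. It also merges the atom $t_j-t_k$ into the atom $t_j-t_i$, and both of these have positive mass. Hence, for small $\varepsilon$ and $\eta$, the modification strictly decreases $H_\alpha(E)$, and no Bayes classifier is a minimizer. $\square$

## 5 Discussion and Conclusions

The agreement between EEM and the Bayes rule for two uniform classes has two causes. The first is that the likelihood ratio is constant on the overlap. Theorem 1 shows that this is necessary if the agreement is to hold for all priors. The second is that two classes cannot form a cycle of overlaps. Along a short cycle, a poor classifier can make its mistakes in different cells take the same few values, and the entropy saved can outweigh the cost of making more mistakes.

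The order of the entropy determines which cycles matter. Among flat classes with only pairwise overlaps, $\alpha=2$ is the smallest order for which EEM is always exact, and $\alpha=1$ is the smallest for which the absence of triangles suffices. The two entropies most used in practice are thus both threshold cases.

These results concern the true distributions and minimization over all classifiers. They do not address kernel-smoothed errors or restricted architectures. The classification is also incomplete in two ranges: for a fixed $\alpha<1$, and for $1\le\alpha<2$ when three or more classes meet in a cell. In particular, we do not know whether $\gamma_r=2r-1$ for $r\ge5$. By inequality 4.3, it would be enough to find, for each such $r$, a hypergraph of girth $2r-2$ with $K$ vertices and more than $(K/r)^{r/(r-1)}$ edges, all of size $r$.

## Appendix A: Raising the Order of the Entropy

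**Lemma 2.** *Fix a hypergraph and $0<\alpha<\beta$. If inequality 3.1 holds for all nonnegative weights at order $\alpha$, it also does at order $\beta$.*

**Proof.** We use hinge functions, as is customary in the theory of majorization. For $\lambda\in\mathbb R$, let

$$\psi_\lambda(x)=\max\{\varphi_\alpha(x)-\lambda x,\ 0\}.$$

This function is convex and nonnegative, and it vanishes at $0$. It is therefore nondecreasing.

Given $w$, write $d=d(w)$ and $b=b(w)$. Obtain $w'$ from $w$ by setting to zero all weights at the vertices $z$ where $\psi_\lambda(d_z)=0$, and write $d'=d(w')$ and $b'=b(w')$. If the weights within each edge are listed in decreasing order, then $b'\le b$ entry by entry. Since $d'$ and $b'$ have the same sum, the hypothesis applied to $w'$ gives

$$\sum_z\psi_\lambda(d_z)=\sum_z\big(\varphi_\alpha(d'_z)-\lambda d'_z\big)\le\sum_k\big(\varphi_\alpha(b'_k)-\lambda b'_k\big)\le\sum_k\psi_\lambda(b'_k)\le\sum_k\psi_\lambda(b_k). \tag{A.1}$$

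The function $\ell_\alpha(x)=\varphi_\alpha(x)/x$ has derivative $x^{\alpha-2}>0$. Thus $G=\ell_\beta\circ\ell_\alpha^{-1}$ satisfies $G'(\ell_\alpha(x))=x^{\beta-\alpha}$, so $G'$ and $G''$ are positive. Choose an interval $[u_0,u_1]$ in the range of $\ell_\alpha$ that contains $\ell_\alpha(x)$ for every positive entry $x$ of $d$ and $b$. For these entries, and trivially for $x=0$, Taylor's formula for $G$ gives

$$\varphi_\beta(x)=G(u_0)\,x+G'(u_0)\,\psi_{u_0}(x)+\int_{u_0}^{u_1}\psi_\lambda(x)\,G''(\lambda)\,d\lambda. \tag{A.2}$$

The first term has the same sum over $d$ as over $b$. Inequality A.1 applies to the other two terms. $\square$

## Appendix B: Proof of Theorem 1

**Proof.** We show that, for each pair of classes, the product of the two Bayes error rates cannot change as the priors vary. It must then be zero, and this forces flatness.

*Reduction to two classes.* Let $\mathcal A$ be the closure of the set of confusion matrices $A_{ij}=P(g(X)=t_j\mid T=t_i)$ of classifiers. This set is compact. The probability of error and the value of $\Phi$,

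$$L(\pi,A)=1-\sum_i\pi_iA_{ii},\qquad F(\pi,A)=\varphi(1-L(\pi,A))+\sum_{i\ne j}\varphi(\pi_iA_{ij}),$$

are jointly continuous. By exactness, for each positive prior, some $A\in\mathcal A$ both minimizes $L$ and maximizes $F$ over $\mathcal A$. By compactness, the same holds for priors with zero entries.

Fix two classes, say 1 and 2, for which $O=\{f_1f_2>0\}$ has positive measure. For $0<p<1$ and $q=1-p$, choose such a matrix $A^p$ for the prior $\pi=(p,q,0,\dots,0)$.

If a classifier uses labels other than 1 and 2 on some set, relabeling that set with the better of these two labels reduces the error by at least half the probability of the set. By continuity, on all of $\mathcal A$,

$$L(\pi,A)\ge P^*+\tfrac12\sum_{i\le2<j}\pi_iA_{ij}.$$

Thus $A^p_{ij}=0$ for $i\le2<j$. Put $a_p=A^p_{12}$, $b_p=A^p_{21}$, and $\Psi(x,y)=\varphi(x)+\varphi(y)+\varphi(1-x-y)$. For all $p,p'\in(0,1)$, we then have

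$$pa_p+qb_p\le pa_{p'}+qb_{p'},\qquad\Psi(pa_p,qb_p)\ge\Psi(pa_{p'},qb_{p'}). \tag{B.1}$$

Fix a compact interval $I\subset(0,1)$. For $p\in I$, the Bayes error $pa_p+qb_p=\int_O\min(pf_1,qf_2)$ lies in $[s_0,1/2]$ for some $s_0>0$.

*An estimate for $\Psi$.* Let $x,y,x',y'\ge0$ satisfy $x+y\in[s_0,1/2]$ and $x'+y'=x+y+\delta$, where $0\le\delta\le1/4$. We claim that there is a constant $C$, depending only on $s_0$ and $\alpha$, such that

$$\Psi(x',y')\le\Psi(x,y)\quad\Longrightarrow\quad xy-x'y'\le C\delta. \tag{B.2}$$

By symmetry, assume that $x\ge y$ and $x'\ge y'$. Let $\Lambda$ be the maximum of $|\varphi'|$ on $[s_0/2,1]$, and let $c>0$ be the minimum of $\varphi''$ there. Then $\Psi(x,y)\le\Psi(x+\delta,y)+2\Lambda\delta$.

The pairs $(x+\delta,y)$ and $(x',y')$ have the same sum $s$, and their first entries are at least $s/2$. If $x'\le x+\delta$, then $x'y'\ge(x+\delta)y\ge xy$. Otherwise,

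$$\begin{aligned}2\Lambda\delta&\ge\Psi(x',y')-\Psi(x+\delta,y)=\int_{x+\delta}^{x'}\big(\varphi'(u)-\varphi'(s-u)\big)\,du\\ &\ge\int_{x+\delta}^{x'}\big(\varphi'(u)-\varphi'(s/2)\big)\,du\ge c\int_{x+\delta}^{x'}\Big(u-\frac s2\Big)du=\frac c2\big((x+\delta)y-x'y'\big).\end{aligned}$$

This proves implication B.2 with $C=4\Lambda/c$.

*The product $a_pb_p$ is constant.* Take $p<p'$ in $I$ with $p'-p\le1/8$, and put $q'=1-p'$. By inequalities B.1, the numbers

$$\delta=p(a_{p'}-a_p)+q(b_{p'}-b_p),\qquad\delta'=p'(a_p-a_{p'})+q'(b_p-b_{p'})$$

are nonnegative. With $u_p=b_p-a_p\in[-1,1]$, their sum is

$$\delta+\delta'=(p'-p)(u_{p'}-u_p)\le\tfrac14.$$

In particular, $u_{p'}\ge u_p$. Applying implication B.2 at $p$ and at $p'$ gives

$$pq\,(a_pb_p-a_{p'}b_{p'})\le C\delta,\qquad p'q'\,(a_{p'}b_{p'}-a_pb_p)\le C\delta'.$$

Hence, for a constant $C'$ independent of $p,p'\in I$,

$$|a_{p'}b_{p'}-a_pb_p|\le C'(p'-p)(u_{p'}-u_p). \tag{B.3}$$

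Sum inequality B.3 over a partition, of mesh $\tau$, of any closed subinterval of $I$. The increments of $u_p$ telescope, so the values of $a_pb_p$ at the two ends differ by at most $2C'\tau$. Letting $\tau\to0$ shows that $a_pb_p$ is constant on $I$, and hence on $(0,1)$.

*Conclusion.* The Bayes error is at most $q$, so $a_p\le q/p$, which tends to $0$ as $p\to1$. Therefore $a_pb_p=0$ for all $p$.

For every $R>0$, each classifier satisfies $R(1-A_{11})+(1-A_{22})\ge\int\min(Rf_1,f_2)$. By continuity,

$$Ra_p+b_p\ge\int\min(Rf_1,f_2).$$

If $a_p=0$, letting $R\to\infty$ gives $b_p\ge\int_Of_2$. In the same way, if $b_p=0$, then $a_p\ge\int_Of_1$.

Now choose $p$ so that $p\int_Of_1=q\int_Of_2$. In either case,

$$\int_O\min(pf_1,qf_2)=pa_p+qb_p\ge\int_Opf_1=\int_Oqf_2.$$

This forces $pf_1=qf_2$ almost everywhere on $O$. Since the pair of overlapping classes was arbitrary, the classes are flat. $\square$
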